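\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\dpi}{\,\mathrm d\pi}

\begin{document}

\title{On Age-Optimal Arrival Processes of Non-Preemptive Bufferless Status Updating Systems With Geometric Service or Completely Monotone Outages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The age of information (AoI) of a non-preemptive bufferless queue is known for renewal arrivals. This paper finds the best arrival process. Time is slotted, the source has no feedback, and its rate is at most $\lambda$. Service is geometric or, more generally, is driven by a channel whose good slots form a stationary renewal process with a mixture of geometric spacings. This covers positively correlated Gilbert--Elliott erasure channels and heavy-tailed outages. We prove that among all arrival processes, renewal or not, average AoI is minimized by alternating ever longer runs of the periods $\lfloor1/\lambda\rfloor$ and $\lceil1/\lambda\rceil$. This one schedule is optimal for every such channel and also for every exponential age penalty, and the minimum is explicit. Suppose that the minimum is finite, $1/\lambda$ is not an integer, and the channel has bad slots. Then no stationary ergodic sequence of interarrival times is optimal, and among such sequences of rate $\lambda$ that use the two periods, the evenly interleaved one is the worst. In continuous time, periodic arrivals are optimal for exponential service. For i.i.d.\ service times that are mixtures of exponentials, they are optimal among renewal arrivals under an upper bound on the rate.
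\end{abstract}

\section{Introduction}

Monitoring and control applications act on the latest packet that has reached the receiver. Age of information (AoI) measures how old that packet is \cite{KYG,survey}. A simple sensor often cannot see the state of its transmitter, cannot withdraw a packet once it is handed over, and has a limited sampling budget. Its only design freedom is the timing of its packets.

For slotted bufferless systems, Zhang \emph{et al.} \cite{source} derived the probability generating function (PGF) of AoI when interarrival times are i.i.d.\ with an arbitrary law. Their results cover the preemptive G/G/1/1 queue and the non-preemptive G/Geo/1/1 queue. The aim of the present paper is to answer the design question behind the second formula: which arrival process of a given rate keeps the receiver freshest? We allow every arrival process that is independent of the channel. We also replace geometric service by a class of channels with memory that contains it.

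The answer has three parts.
\begin{enumerate}
\item Any given interarrival times do best when equal values are grouped into long runs (Theorem \ref{T1}).
\item For rate at most $\lambda$, long runs of the two periods nearest to $1/\lambda$ are optimal (Theorem \ref{T2}). The schedule does not depend on the channel within our class. It optimizes the average AoI and the PGF at every positive argument simultaneously.
\item Suppose that $1/\lambda$ is not an integer, the minimum is finite, and the channel has bad slots. Then every stationary ergodic sequence of interarrival times is strictly suboptimal. This includes every renewal process and every repeating pattern. Among stationary ergodic orderings of the two periods, the most regular one is the worst (Theorem \ref{T3}).
\end{enumerate}

The last statement reverses a familiar rule. Hajek \cite{Hajek} proved that balanced sequences are the best open-loop admission sequences for an exponential queue, and multimodularity extends this to many systems \cite{AGH}. Positive dependence between interarrival times is known to increase waiting \cite{SDH}. In the blocking queue studied here it lowers the age.

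Previous comparisons of arrival laws concern mostly renewal arrivals. Talak, Karaman and Modiano \cite{Talak} asked whether determinacy minimizes AoI, and treated FCFS, preemptive LCFS and infinite-server queues. For the blocking queue, Najm, Yates and Soljanin \cite{Najm} optimized the rate of a Poisson source. The closest work is that of Soysal and Ulukus \cite{SU}. They derived the average AoI of the blocking G/G/1/1 queue and proved that periodic arrivals minimize an upper bound on it. For exponential service they observed numerically that periodic arrivals also minimize the exact age. Section \ref{sec6} proves this observation and extends it in two directions. Cao \cite{Cao} recently characterized the age distribution of slotted G/G/1/C queues, again for renewal arrivals.

Optimal update times with feedback were found by Sun \emph{et al.} \cite{Sun}. Without feedback, Wegener and Jorswieck \cite{WJ} studied the choice of blocklengths on an error-prone link that has no blocking. They use a scalar recursion for the expected age, as we do, and give sufficient conditions for a constant schedule to be optimal. Our proof also uses a monotonicity property of renewal processes due to Brown \cite{Brown}. The idea that one configuration can be optimal for all mixtures of exponentials is familiar from energy minimization \cite{CK}.

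Section \ref{sec2} gives the model. Section \ref{sec3} proves the rearrangement inequality, Section \ref{sec4} finds the optimal process, and Section \ref{sec5} compares orderings. Section \ref{sec6} treats geometric service and continuous time, and Section \ref{sec7} concludes.

\section{System Model and Problem Formulation}\label{sec2}

Each slot $t\in\mathbb Z$ is good or bad. The good slots form a stationary renewal process whose spacing $X\ge1$ has finite mean and satisfies
\begin{equation}\label{CM}
\bar F(n):=\Pr\{X>n\}=\int q^n\,\pi(\mathrm dq),\qquad n\ge0,
\end{equation}
for a probability measure $\pi$ on $[0,1)$, with $0^0=1$. We call such a channel \emph{completely monotone}. The class includes the following examples.
\begin{itemize}
\item If $\pi$ is a point mass at $1-\gamma$, slots are good independently with probability $\gamma$. The system is then the non-preemptive queue of \cite{source}, with geometric service.
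\item Let the slots form a two-state Markov chain, with $\Pr\{\text{good}\to\text{bad}\}=p_1$ and $\Pr\{\text{bad}\to\text{bad}\}=p_2$, where $0<p_1\le p_2<1$. Then $\pi$ has mass $p_1/p_2$ at $p_2$ and the rest at $0$.
\item The heavy tails $\bar F(n)=(n+1)^{-a}$, $a>1$, and $\bar F(n)=\exp(-n^a)$, $0<a<1$, have the form \eqref{CM}.
\end{itemize}

At most one fresh packet arrives at the beginning of a slot. It is admitted if the server is empty and is discarded otherwise. An admitted packet is delivered at the end of the first good slot, which may be the slot of its admission. If the latest packet delivered by the end of slot $t$ arrived in slot $t'$, the AoI is $\Delta_t=t-t'+1$.

An \emph{arrival process} is any random set of slots $0=t_0<t_1<\cdots$ that is independent of the channel. We call $y_j=t_{j+1}-t_j$ the \emph{gaps}. If there is a last arrival, its gap is infinite. To fix the initial state we let a packet arrive in every negative slot, so that $t_j=j$ for $j<0$; see Remark \ref{R1}. Let $n_N$ count the arrivals in slots $0,\dots,N-1$. The process has \emph{rate at most} $\lambda\in(0,1]$ if $\limsup_N\E n_N/N\le\lambda$.

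Write $[n]_a=1+a+\cdots+a^{n-1}$, with $[0]_a=0$. For a fixed $z>0$ we use the penalty $g(n)=[n]_z$ and minimize
\begin{equation}\label{Jdef}
J=\liminf_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\E g(\Delta_t).
\end{equation}
For $z=1$ this is the average AoI. For $z\ne1$ it equals $(H(z)-1)/(z-1)$ when AoI has a long-run PGF $H$. Also, $g(n)$ is the $n$-step prediction error variance of a scalar linear plant with coefficient $\sqrt z$ and unit noise. We will use the identity $g(m+n)=g(m)+z^mg(n)$.

Let $K$ be the distance from a given slot back to the last good slot at or before it. Then $\Pr\{K=k\}=\bar F(k)/\E X$. Put $w=qz$ and
\begin{equation}\label{AB}
A=\E g(K+1),\qquad B=\E z^{K+1}=1+(z-1)A .
\end{equation}
Since $\Delta_t\ge K+1$, every arrival process has $J=\infty$ if $A=\infty$. We therefore assume throughout that $A<\infty$. By \eqref{CM}, this means that $w<1$ for $\pi$-almost every $q$ and
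\begin{equation}\label{dom}
A\,\E X=\int\frac{\pi(\mathrm dq)}{(1-q)(1-w)}<\infty .
\end{equation}
The condition always holds for $z<1$. For $z=1$ it says that $\E X^2<\infty$.

\section{Discrete Age of Information Under Arbitrary Arrivals: A Rearrangement Inequality}\label{sec3}

We first express the age through one scalar recursion for each $q$. Suppose that slot $\tau$ is good, and let $r_i$ be the conditional probability that slot $\tau-i$ is good. We have $0<r_i\le1$, because $\Pr\{X=1\}>0$. For $b\ge0$, let $R_b$ be the number of consecutive bad slots immediately before slot $\tau-b$. Conditioning on the earliest good slot in $[\tau-b,\tau]$ gives
\begin{equation}\label{Rb}
\Pr\{R_b\ge n\}=\sum_{i=0}^br_i\bar F(b-i+n)=\int q^nu_b\dpi,\qquad u_b=u_b(q):=\sum_{i=0}^br_iq^{b-i}.
\end{equation}
In particular $\int u_b\dpi=1$, so $R_b$ is a mixture of geometric variables. Note that $0<u_b\le1/(1-q)$.

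For $y\ge1$ define the following functions of $q$:
\begin{equation}\label{xVT}
x_y=\frac{q^yg(y)}{1-w^y},\qquad V_y=\sum_{b=0}^{y-1}z^bu_b,\qquad T_y=\frac{V_y}{1-w^y}.
\end{equation}
Given the arrivals, define
\begin{equation}\label{rec}
s_0=x_1,\qquad s_{j+1}=(1-w^{y_j})x_{y_j}+w^{y_j}s_j .
\end{equation}
For $j\ge0$ and $0\le b<y_j$ put
\[
f(t_j+b)=g(b)+z^b\int u_bs_j\dpi .
\]
Set $f(\tau)=f(0)$ for $\tau<0$, and let $C_N=\sum_{\tau=0}^{N-1}f(\tau)$.

\begin{Lemma}\label{L1}
Conditionally on the arrivals,
\begin{equation}\label{conv}
\E g(\Delta_t)=A+\sum_{k\ge0}\Pr\{K=k\}z^{k+1}f(t-k).
\end{equation}
Consequently $J\ge A+B\liminf_N\E C_N/N$. If $\E C_N/N$ has a finite limit, equality holds and \eqref{Jdef} is a limit.
\end{Lemma}

\begin{IEEEproof}
The server is busy just after every arrival. Hence the packet at $t_i$ is admitted exactly when $[t_{i-1},t_i)$ contains a good slot.

Suppose that $\tau=t_j+b$ is good, with $0\le b<y_j$. By the end of slot $\tau$ every admitted packet has been delivered. The latest of them is the first arrival after the good slot $t_j-R_b-1$. Thus
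\[
\Delta_\tau=1+b+Z_j(R_b),\qquad Z_j(R):=\max\{t_j-t_i:\ i\le j,\ t_j-t_i\le R\}.
\]
Let $R$ be geometric with $\Pr\{R\ge n\}=q^n$. For $j\le0$ we have $Z_j(R)=R$, and $\E g(R)=q/(1-w)=x_1$. In general $Z_{j+1}(R)$ is $0$ if $R<y_j$, and is $y_j+Z_j(R-y_j)$ otherwise. By memorylessness,
\[
\E g(Z_{j+1}(R))=q^{y_j}\big(g(y_j)+z^{y_j}\E g(Z_j(R))\big).
\]
This is \eqref{rec}, so $s_j=\E g(Z_j(R))\in[0,x_1]$. The same calculation for constant gaps gives
\begin{equation}\label{floor}
x_y=\E g\big(y\lfloor R/y\rfloor\big).
\end{equation}
Mixing over $q$ by \eqref{Rb} shows that $f(\tau)=\E[g(\Delta_\tau-1)\mid\tau\text{ is good}]$. This is finite by \eqref{dom}.

If the last good slot up to $t$ is $\tau=t-k$, then $\Delta_t=(k+1)+(\Delta_\tau-1)$. Given that $\tau$ is good, the slots after $\tau$ are independent of those before it. This proves \eqref{conv}. Now average \eqref{conv} over the arrivals and over $t<N$. Fatou's lemma in $k$ gives the inequality, and dominated convergence gives the equality.
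\end{IEEEproof}

Gap $j$ contributes $\sum_{b<y_j}g(b)+\int V_{y_j}s_j\dpi$ to $C_N$. In a long run of gaps equal to $y$, the state $s_j$ tends to $x_y$. We therefore define
\begin{equation}\label{psi}
\psi(y)=\sum_{b=0}^{y-1}g(b)+\int V_yx_y\dpi,\qquad \psi(0)=0 .
\end{equation}
A source with period $y$ has $J=A+B\psi(y)/y$.

\begin{Lemma}\label{L2}
For $q>0$ with $w<1$, the sequence $x_y$ is strictly decreasing, and $T_y$ is positive and strictly increasing.
\end{Lemma}

\begin{IEEEproof}
From \eqref{xVT},
\[
x_y=\frac q{1-w}\cdot\frac{\sum_{k<y}w^{-k}q^k}{\sum_{k<y}w^{-k}} .
\]
The last factor is a weighted average of $1,q,\dots,q^{y-1}$. Increasing $y$ adds a smaller value to this average.

Substituting \eqref{Rb} into $V_y$ gives
\[
T_y=\frac1{1-w}\sum_{i=0}^{y-1}r_iz^i\frac{[y-i]_w}{[y]_w}.
\]
Since $[y]_w=[i]_w+w^i[y-i]_w$, each ratio is nondecreasing in $y$. Increasing $y$ also adds a positive term.
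\end{IEEEproof}

Thus long gaps drive the state down, and they also attach the largest price to it. This is why they should be placed next to one another.

\begin{Theorem}\label{T1}
For a completely monotone channel with $A<\infty$, every arrival sequence satisfies
\begin{equation}\label{sort}
C_{t_n}\ge\sum_{j=0}^{n-1}\psi(y_j),\qquad n\ge1 .
\end{equation}
If the gaps are bounded and the number of $j<n$ with $y_{j+1}\ne y_j$ is $o(n)$, the two sides differ by $o(n)$.
\end{Theorem}

\begin{IEEEproof}
By \eqref{rec}, $s_j-s_{j+1}=(1-w^{y_j})(s_j-x_{y_j})$. Hence
\begin{equation}\label{exc}
C_{t_n}-\sum_{j<n}\psi(y_j)=\int\sum_{j<n}V_{y_j}(s_j-x_{y_j})\dpi=\int\sum_{j<n}T_{y_j}(s_j-s_{j+1})\dpi .
\end{equation}
The integrand vanishes at $q=0$, so fix $q>0$. We claim that for every $k\ge1$,
\begin{equation}\label{level}
\mathbf 1\{y_j\ge k\}\,(s_j-s_{j+1})\ \ge\ \min(s_j,x_k)-\min(s_{j+1},x_k).
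\end{equation}
The point $s_{j+1}$ lies between $s_j$ and $x_{y_j}$. If $y_j\ge k$, then $x_{y_j}\le x_k$, so $(s_{j+1}-x_k)^+\le(s_j-x_k)^+$. This is \eqref{level}, because $s=\min(s,x_k)+(s-x_k)^+$. If $y_j<k$, then $x_{y_j}\ge x_k$, so $s_{j+1}\ge\min(s_j,x_k)$ and the right side of \eqref{level} is at most zero.

Summed over $j<n$, the right side of \eqref{level} telescopes to $x_k-\min(s_n,x_k)\ge0$, since $s_0=x_1\ge x_k$. With $T_0=0$, Lemma \ref{L2} now gives
\[
\sum_{j<n}T_{y_j}(s_j-s_{j+1})=\sum_{k\ge1}(T_k-T_{k-1})\sum_{j<n}\mathbf 1\{y_j\ge k\}(s_j-s_{j+1})\ge0 .
\]
This proves \eqref{sort}.

If $y_j=y$ and the preceding $\ell$ gaps also equal $y$, then $|s_j-x_y|\le w^\ell x_1$. The $j$th term in the middle of \eqref{exc} is then at most $g(y)\varepsilon_\ell$ in absolute value, where
\[
\varepsilon_\ell=\int\frac{w^\ell\,\pi(\mathrm dq)}{(1-q)(1-w)} .
\]
By \eqref{dom}, $\varepsilon_\ell\to0$. Under the last hypothesis of the theorem, for each fixed $\ell$ all but $o(n)$ indices are of this kind. The remaining terms are bounded, so the difference is $o(n)$.
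\end{IEEEproof}

\begin{Remark}\label{R1}
The arrivals in negative slots serve to remove a boundary term from \eqref{sort}. Another history changes $s_j$ by at most $w^{t_j}x_1$, and the cost of gap $j$ by at most $g(y_j)\varepsilon_{t_j}$. For a fixed arrival sequence, the total change in $C_N$ is $o(N+C_N)$.
\end{Remark}

\section{The Optimal Arrival Process Under a Rate Constraint}\label{sec4}

Theorem \ref{T1} reduces the problem to choosing how often each gap is used. The next lemma shows that the best choice depends on neither the channel nor $z$.

\begin{Lemma}\label{L3}
For every $y\ge1$, $\ \psi(y+1)-2\psi(y)+\psi(y-1)>0$.
\end{Lemma}

\begin{IEEEproof}
\emph{Step 1: $R_b$ is stochastically nondecreasing in $b$.} This is the discrete form of a result in \cite{Brown}, and we include the argument. It is trivial if $X\equiv1$. Otherwise $\bar F(k+1)/\bar F(k)$ is nondecreasing in $k$, by \eqref{CM} and the Cauchy--Schwarz inequality.

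Let $E_b$ be the distance from $\tau-b$ to the earliest good slot in $[\tau-b,\tau]$. As $b$ grows, $E_b$ is a Markov chain. It moves from $k$ to $k+1$ with probability $\bar F(k+1)/\bar F(k)$, and otherwise to $0$. The chain is stochastically monotone and starts at its least state, so $E_b$ is stochastically nondecreasing in $b$. Finally, $\Pr\{R_b\ge n\}=\E[\bar F(E_b+n)/\bar F(E_b)]$, and this ratio is nondecreasing in $E_b$.

\emph{Step 2: reduction to a single $q$.} By \eqref{Rb} and \eqref{floor}, $\int u_bx_{y+1}\dpi$ is the expectation of a nondecreasing function of $R_b$. Step 1 gives $\int u_yx_{y+1}\dpi\ge\int u_{y-1}x_{y+1}\dpi$. Expanding \eqref{psi} and using $\int u_{y-1}\dpi=1$, we obtain
\begin{equation}\label{second}
\psi(y+1)-2\psi(y)+\psi(y-1)\ge\int\big(V_{y-1}D_y+z^{y-1}u_{y-1}L_y\big)\dpi,
\end{equation}
where
\[
D_y=x_{y+1}-2x_y+x_{y-1},\qquad L_y=1+(1+z)x_{y+1}-2x_y .
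\]
The term $V_{y-1}D_y$ is absent for $y=1$. We show that the integrand is positive. At $q=0$ we have $D_y=0$ and $L_y=1$, so let $q>0$.

\emph{Step 3: two identities.} Put $h_y=1+(z-1)x_y=(1-q^y)/(1-w^y)$. We claim that
\begin{align}
L_y&=\frac{h_1}{[y]_w[y+1]_w}\sum_{k=1}^yg(k)q^{k-1}\big(1-q^{y-k+1}w^{y-k}\big),\label{id1}\\
[y-1]_wD_y+w^{y-1}L_y&=\frac{(1-q)q^{y-1}h_1}{[y+1]_w}\sum_{i=0}^{y-1}w^ig(y-i)\qquad(y\ge2).\label{id2}
\end{align}
By continuity it suffices to take $z\ne1$. Then $(z-1)L_y=(1+z)h_{y+1}-2h_y$ and $h_y=h_1[y]_q/[y]_w$.

For \eqref{id1}, substitute $w=qz$ in $(1+z)[y+1]_q[y]_w-2[y]_q[y+1]_w$. The result is a polynomial in $q$ of degree $2y-1$. For $1\le k\le y$, its coefficient of $q^{k-1}$ is $(1+z)g(k)-2g(k)$, and its coefficient of $q^{2y-k}$ is $z^{y-k}\{(1+z)g(k)-2zg(k)\}$. Pairing these terms and dividing by $z-1$ gives \eqref{id1}.

The left side of \eqref{id2}, multiplied by $z-1$, equals
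\[
[y-1]_wh_{y-1}-2[y]_wh_y+[y+1]_wh_{y+1}+(z-w)w^{y-1}h_{y+1}.
\]
Since $[y]_wh_y=(1-q^y)/(1-w)$, this is $(1-q)q^{y-1}(z^yh_{y+1}-h_1)$. Moreover,
\[
z^yh_{y+1}-h_1=\frac{h_1}{[y+1]_w}\sum_{i=0}^yq^i(z^y-z^i).
\]
Dividing by $z-1$ gives \eqref{id2}.

\emph{Step 4: positivity.} Both \eqref{id1} and \eqref{id2} are positive. If $y=1$ or $D_y\ge0$, the integrand of \eqref{second} is positive by \eqref{id1}. Suppose $D_y<0$. From $u_{b+1}\ge qu_b$ we get $V_{y-1}\le q^{1-y}u_{y-1}[y-1]_w$. The integrand is therefore at least
\[
q^{1-y}u_{y-1}\big([y-1]_wD_y+w^{y-1}L_y\big),
\]
which is positive by \eqref{id2}.
\end{IEEEproof}

Write $1/\lambda=d+\theta$, where $d$ is an integer and $0\le\theta<1$. The \emph{two-period schedule} consists of blocks $m=1,2,\dots$. Block $m$ has $m-\lfloor\theta m\rfloor$ gaps equal to $d$, followed by $\lfloor\theta m\rfloor$ gaps equal to $d+1$. The schedule has rate $\lambda$, and for $\theta=0$ it is periodic.

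\begin{Theorem}\label{T2}
Let the channel be completely monotone, let $z>0$ satisfy $A<\infty$, and let $0<\lambda\le1$. The minimum of $J$ over all arrival processes of rate at most $\lambda$ is
\begin{equation}\label{opt}
J^*(\lambda)=A+B\lambda\big((1-\theta)\psi(d)+\theta\psi(d+1)\big).
\end{equation}
It is attained by the two-period schedule, for which \eqref{Jdef} is a limit.
\end{Theorem}

\begin{IEEEproof}
Let $\rho y-c$ be the line that agrees with $\psi$ at $d$ and $d+1$. By Lemma \ref{L3},
\begin{equation}\label{line}
\psi(y)\ge\rho y-c\quad\text{for all integers }y\ge0,\text{ with equality only at }d\text{ and }d+1 .
\end{equation}
Taking $y=0$ shows that $c>0$. The right side of \eqref{opt} is $A+B(\rho-c\lambda)$.

Fix $N$ and a realization of the arrivals. Adding an arrival in slot $N$ does not change $C_N$, and the first $n_N$ gaps then sum to $N$. Theorem \ref{T1} and \eqref{line} give $C_N\ge\rho N-cn_N$. Take expectations and apply Lemma \ref{L1} to get $J\ge A+B(\rho-c\lambda)$.

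In the two-period schedule, the fraction of gaps equal to $d+1$ tends to $\theta$. The first $n$ gaps contain $O(\sqrt n)$ changes of value. By the last part of Theorem \ref{T1}, $C_N/N\to\rho-c\lambda$, and Lemma \ref{L1} gives equality.
\end{IEEEproof}

\begin{Corollary}
If $\E X^2<\infty$, the two-period schedule is also optimal for every penalty $\int_{(0,1]}[n]_z\,\omega(\mathrm dz)$ with $\omega$ a finite positive measure. These include the Bernstein functions $\log(1+n)$ and $n^a$, $0<a<1$.
\end{Corollary}

\begin{IEEEproof}
Integrate Theorem \ref{T2} over $z$. Fatou's lemma gives the lower bound. For the two-period schedule, $[n]_z\le n$ and the average AoI is finite, so dominated convergence gives equality.
\end{IEEEproof}

\begin{Remark}
Theorem \ref{T2} fails for general renewal channels. Let $X\equiv2$ and $\lambda=1$. With period $1$, the age after each good slot is $2$. With period $2$, it is $1$ or $2$ with equal probability, according to the phase of the channel. So period $2$ is strictly better.
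\end{Remark}

\section{Ordering the Interarrival Times: Balanced Arrivals Are the Worst}\label{sec5}

The usual way to realize rate $\lambda$ in slotted time is the \emph{balanced sequence}
\begin{equation}\label{bal}
Y_j=\lfloor(j+1)/\lambda+U\rfloor-\lfloor j/\lambda+U\rfloor,\qquad U\text{ uniform on }[0,1).
\end{equation}
It is stationary and ergodic. It uses the same gaps as the two-period schedule, in the same proportions, and interleaves them as evenly as possible. The next lemma gives the exact cost of interleaving.

\begin{Lemma}\label{L4}
Let the gaps $(Y_j)$ be stationary and ergodic, with values in $\{d,d+1\}$ and mean $1/\lambda$. Then
\begin{equation}\label{order}
J=J^*(\lambda)+B\lambda\int_{q>0}\kappa(q)\sum_{n\ge2}\Big(\E w^{nY_1}-\E w^{Y_1+\cdots+Y_n}\Big)\pi(\mathrm dq),
\end{equation}
where $\kappa(q)>0$ does not depend on the law of the gaps.
\end{Lemma}

\begin{IEEEproof}
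Fix $q>0$ and put $a_y=1-w^y$. Since $1/a_y$ is strictly decreasing, Lemma \ref{L2} lets us write
\[
x_y=\alpha+\beta/a_y,\qquad T_y=\alpha'-\beta'/a_y\qquad\text{for }y\in\{d,d+1\},
\]
with $\beta,\beta'>0$. Then $V_y=\alpha'a_y-\beta'$ for these two values.

Extend $(Y_j)$ to a two-sided stationary sequence, and set
\[
P_j=1+\sum_{n\ge1}w^{Y_{j-1}+\cdots+Y_{j-n}}.
\]
Then $P_{j+1}=1+(1-a_{Y_j})P_j$. By stationarity, $\E[a_{Y_0}P_0]=1$. Also $\tilde s_j=\alpha+\beta P_j$ is a stationary solution of the recursion in \eqref{rec}. It lies in $[x_{d+1},x_d]$, so $|s_j-\tilde s_j|\le w^jx_1$. We compute
\[
\E\big[V_{Y_0}(\tilde s_0-x_{Y_0})\big]=\beta\,\E\big[(\alpha'a_{Y_0}-\beta')(P_0-1/a_{Y_0})\big]=\beta\beta'\,\E\big[1/a_{Y_0}-P_0\big].
\]
Expanding the two series gives the integrand of \eqref{order}, with $\kappa=\beta\beta'$. The terms $n=0,1$ cancel.

Now apply the ergodic theorem to \eqref{exc}. Replacing $s_j$ by $\tilde s_j$ changes the $j$th term by at most $g(d+1)\varepsilon_j$, which tends to zero. The ratio $C_N/N$ is bounded by \eqref{dom}, so its expectation converges too. Lemma \ref{L1} gives \eqref{order}.
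\end{IEEEproof}

\begin{Theorem}\label{T3}
In the setting of Theorem \ref{T2}, suppose that $1/\lambda$ is not an integer and $\Pr\{X>1\}>0$.
\begin{enumerate}
\item Every stationary ergodic gap sequence with finite mean at least $1/\lambda$ has $J>J^*(\lambda)$.
\item Among stationary ergodic gap sequences with values in $\{d,d+1\}$ and mean $1/\lambda$, the balanced sequence has the largest $J$. It is strictly worse than the i.i.d.\ sequence.
\end{enumerate}
\end{Theorem}

\begin{IEEEproof}
1) Theorem \ref{T1}, the ergodic theorem and Fatou's lemma give $J\ge A+B\,\E\psi(Y_1)/\E Y_1$. By \eqref{line} and $c>0$, this exceeds $J^*(\lambda)$ unless $Y_1\in\{d,d+1\}$ almost surely and $\E Y_1=1/\lambda$.

In the remaining case we use \eqref{order}. Every term of the series is nonnegative, by the inequality of arithmetic and geometric means. The term $n=2$ equals $\frac12\E(w^{Y_1}-w^{Y_2})^2$. It is positive, because an ergodic sequence with $Y_1=Y_2$ almost surely is constant and has an integer mean. Finally, $\pi$ has positive mass on $q>0$.

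2) The sum $Y_1+\cdots+Y_n$ is an integer with mean $n/\lambda$. For \eqref{bal} it takes only the values $\lfloor n/\lambda\rfloor$ and $\lceil n/\lambda\rceil$. Since $w^k$ is strictly convex in $k$, the balanced sequence minimizes $\E w^{Y_1+\cdots+Y_n}$ for every $n$. It therefore maximizes \eqref{order}. For i.i.d.\ gaps, $Y_1+Y_2$ takes three values, so the comparison is strict.
\end{IEEEproof}

A stationary ergodic gap sequence with infinite mean has rate zero. The proof of Theorem \ref{T2} then gives $J\ge A+B\rho>J^*(\lambda)$, so it is not optimal either. Formula \eqref{order} also shows that $J$ cannot increase when the partial sums of the two gaps become larger in convex order. In this sense, positive dependence improves freshness.

\section{Minimum Average AoI in Geometric and Continuous-Time Cases}\label{sec6}

For geometric service with success probability $\gamma$, put $q=1-\gamma$. Then $u_b=1$, $V_y=g(y)$ and $B=\gamma z/(1-qz)$. The quantity $m_j=1+(z-1)s_j$ satisfies
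\begin{equation}\label{mrec}
m_{j+1}=1-q^{y_j}+w^{y_j}m_j .
\end{equation}
For i.i.d.\ gaps with finite mean and PGF $Y(\cdot)$, and for $z<1$, Lemma \ref{L1} gives
\[
H(z)=\frac{\gamma z}{1-qz}\cdot\frac{1-Y(z)}{(1-z)\E Y_1}\cdot\frac{1-Y(q)}{1-Y(qz)} .
\]
This agrees with \cite[Theorem 2]{source}. Setting $z=1$ in Theorem \ref{T2} gives the optimal tradeoff between age and rate for that system.

\begin{Corollary}
In the non-preemptive bufferless queue with geometric service, the minimum average AoI over all arrival processes of rate at most $\lambda$ is
\[
\frac1\gamma+\lambda\big((1-\theta)\psi(d)+\theta\psi(d+1)\big),\qquad\psi(y)=\frac{y(y-1)}2+\frac{y^2q^y}{1-q^y}.
\]
\end{Corollary}

For example, let $\gamma=1/2$ and $\lambda=2/3$, so that gaps $1$ and $2$ are equally frequent. The average AoI is $28/9$ for long runs, $47/15$ for i.i.d.\ gaps, and $22/7$ for strict alternation.

The difference here is about one percent, but it can be large for exponential penalties. Take a rational $\lambda\in(1/2,1)$ and let $z\uparrow1/q$. By \eqref{mrec}, $(1-w)m_j$ tends to $\lambda\E[1-q^{Y_1}]$ in the steady state of the balanced sequence. In the steady state of period $y$ it tends to $(1-q^y)/y$. The ratio of the balanced value of $J$ to $J^*(\lambda)$ therefore tends to
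\[
\frac{\lambda\,\E[1-q^{Y_1}]\ \E g(Y_1)}{\E\big[(1-q^{Y_1})g(Y_1)/Y_1\big]},\qquad g(1)=1,\quad g(2)=1+1/q .
\]
As $q\downarrow0$ this tends to $2\lambda$. Thus even interleaving can nearly double the penalty.

We now turn to the blocking queue in continuous time, where any period is available.

\begin{Proposition}\label{P1}
Let service be exponential with rate $\mu$, and let the system start empty with age zero and an arrival at time $0$. Every arrival process that is independent of the service times and has rate at most $\lambda$ has average AoI at least
\[
\frac1\mu+\frac1{2\lambda}\coth\frac{\mu}{2\lambda}.
\]
Arrivals with period $1/\lambda$ attain this value.
\end{Proposition}

\begin{IEEEproof}
Generate completions with a Poisson clock of rate $\mu$. Given the arrivals, let $f(\tau)$ be the expected time since the last admission, and let $C_N=\int_0^Nf$. Conditioning on the last tick of the clock gives
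\[
\E\Delta_t=\frac{1-e^{-\mu t}}\mu+\int_0^t\mu e^{-\mu k}f(t-k)\,\mathrm dk .
\]
As in Lemma \ref{L1}, the average AoI is at least $1/\mu+\liminf\E C_N/N$, with equality if this is a finite limit.

Put $q_j=e^{-\mu y_j}$. Then $f(t_j+b)=s_j+b$, where $s_0=0$, $v_j=s_j+y_j$ and $s_{j+1}=q_jv_j$. Cut the last gap at time $N$, so that $n=n_N$ gaps sum to $N$. Telescoping gives
\[
2C_N=\sum_{j<n}(v_j^2-s_j^2)=s_n^2+\sum_{j<n}(1-q_j^2)v_j^2,\qquad N=s_n+\sum_{j<n}(1-q_j)v_j .
\]
By the Cauchy--Schwarz inequality and the concavity of $\tanh$ on $[0,\infty)$,
\[
N^2\le2C_N\Big(1+\sum_{j<n}\tanh\frac{\mu y_j}2\Big)\le2C_N\Big(1+n\tanh\frac{\mu N}{2n}\Big).
\]
The last bracket is positive, increasing and concave in $n$, so its reciprocal is decreasing and convex. Jensen's inequality yields $\liminf\E C_N/N\ge\coth(\mu/2\lambda)/(2\lambda)$. For period $y=1/\lambda$ we have $s_j\to y/(e^{\mu y}-1)$, which gives equality.
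\end{IEEEproof}

In Sections \ref{sec2}--\ref{sec5} the channel keeps evolving while the server is idle. The classical G/G/1/1 queue instead draws an independent service time at each admission, and the two models agree for memoryless service. For the classical model with mixed exponential service, we prove optimality among renewal arrivals only.

\begin{Theorem}\label{T4}
Consider the continuous-time blocking G/G/1/1 queue. Let the i.i.d.\ service times satisfy $\E S^2<\infty$ and $\bar F_S(t):=\Pr\{S>t\}=\int e^{-\eta t}\nu(\mathrm d\eta)$, with $\nu$ a probability measure on $(0,\infty)$. Let the i.i.d.\ interarrival times $Y>0$ satisfy $\E Y^2<\infty$. Then arrivals with period $\hat y=\E Y^2/\E Y$ have no larger rate and no larger average AoI.
\end{Theorem}

\begin{IEEEproof}
Clearly $\hat y\ge\E Y$. Let $W_k=Y_1+\cdots+Y_k$ and $W_0=0$. By \cite[Theorem 1]{SU}, the average AoI is
\[
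\frac{\hat y}2+\E S+\frac{\sum_{k\ge0}\E[W_k\bar F_S(W_k)]}{\sum_{k\ge0}\E\bar F_S(W_k)} .
\]
The first two terms are the same for period $\hat y$. Let $M(\eta)=\E[Ye^{-\eta Y}]/\E Y$, which is the Laplace transform of a positive variable with mean $\hat y$. Let $I(\eta)=\int_0^\eta M(s)\,\mathrm ds=(1-\E e^{-\eta Y})/\E Y$. Summing the geometric series turns the last fraction into
\begin{equation}\label{frac}
\frac{\int M(\eta)I(\eta)^{-2}\,\nu(\mathrm d\eta)}{\int I(\eta)^{-1}\,\nu(\mathrm d\eta)} .
\end{equation}
For period $\hat y$ we have $M(s)=e^{-s\hat y}$. In general $M(s)\ge e^{-s\hat y}$ by Jensen's inequality, so the denominator of \eqref{frac} is at most its periodic value.

For the numerator, fix $\eta$ and write $M(\eta)=e^{-\eta\ell}$, where $0<\ell\le\hat y$. For $s\le\eta$, Jensen's inequality gives $M(s)\le M(\eta)^{s/\eta}=e^{-s\ell}$. Hence $I(\eta)\le(1-e^{-\eta\ell})/\ell$, and
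\[
\frac{M(\eta)}{I(\eta)^2}\ge\frac{\ell^2}{4\sinh^2(\eta\ell/2)}\ge\frac{\hat y^2}{4\sinh^2(\eta\hat y/2)} .
\]
The right side is the periodic value. So the numerator of \eqref{frac} is at least its periodic value.
\end{IEEEproof}

\section{Conclusion}\label{sec7}

We determined the minimum AoI of a slotted non-preemptive bufferless system over all feedback-free arrival processes with a rate limit, for geometric service and for every completely monotone channel. One schedule, made of long runs of two neighboring periods, is optimal for the mean and for every exponential penalty. Among stationary ergodic orderings of those periods, even interleaving is the worst. For i.i.d.\ mixed exponential service in continuous time, we proved that periodic arrivals are optimal among renewal processes. Whether they remain optimal there among all arrival processes is left open.

\end{document}
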